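# The Set Aggregation Problem with Polynomially Many Value Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrasco, Pruhs, Stein and Verschae gave an $O(\log N)$-competitive algorithm for the *Set Aggregation Problem* with $N$ requests. They left open whether this ratio can be reached in polynomial time, even offline. We study this question when the service cost is a monotone subadditive function given by a value oracle, and show that such a ratio requires $2^{\Omega(N/\log^4 N)}$ queries. With polynomially many queries the best ratio is, up to logarithmic factors, $N^{1/4}$ for randomized algorithms and $N^{1/3}$ for deterministic ones. In terms of the number $n$ of request types, these ratios are $n^{1/3}$ and $n^{1/2}$. For the deadline version the best ratio is $\Theta(\log N)$. All the lower bounds hold offline, and all the upper bounds are attained online.

**Keywords:** set aggregation, value oracles, query complexity, online algorithms

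## 1 Introduction

**Problem Statement:** An instance has a set $U$ of $n$ types and a sequence $R$ of $N$ requests. A request $\rho$ has a type, a release time $r_\rho$, and a waiting cost $w_\rho(t)$ that is paid if $\rho$ is serviced at time $t\ge r_\rho$. The function $w_\rho$ is non-decreasing, left continuous and tends to infinity. We normalize it so that $w_\rho(r_\rho)=0$. In the *deadline version*, $w_\rho$ is zero up to a deadline and infinite afterwards.

A schedule partitions $R$ into nonempty sets, and services each set at a time when all its members have been released. Servicing $S$ costs $C(S)$, which depends only on the set of types in $S$. The goal is to minimize the sum of the service and waiting costs.

Throughout, a *cost function* is a map $C:2^U\to\mathbb R_{\ge0}$ that is monotone, has $C(\emptyset)=0$, and is subadditive: $C(S\cup S')\le C(S)+C(S')$. An algorithm learns about $C$ only through *value queries*, each of which returns $C(S)$ for one set $S$. Subadditivity means that the oracle has already found the best way to split a set into simultaneous services, so only the timing is left to the algorithm. For instance, if all requests are released together, it is optimal to service them at once.

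An offline algorithm knows $R$ from the start. An online algorithm learns $\rho$ and $w_\rho$ at time $r_\rho$, before it acts at that time. An algorithm has ratio $\alpha$ if its expected cost on every fixed instance is at most $\alpha$ times the optimal cost $\mathrm{OPT}$.

**Most Relevant Background:** Carrasco, Pruhs, Stein and Verschae [1] introduced the problem for monotone costs, and proved that its competitive ratio is $\Theta(\log N)$. Their algorithm RetrospectiveCover repeatedly solves an NP-hard problem. They remark that they know of no polynomial-time $O(\log N)$-approximation, even offline.

Azar and Touitou [2] gave polynomial-time frameworks for network design that lose a logarithmic factor. For subadditive costs on $n$ types, these give ratio $O(\log n)$ if computation is unrestricted (see [3]). Their framework for deadlines only needs the cost of a given set. Their framework for general waiting costs needs a *prize-collecting* subroutine, which minimizes service cost plus penalties for the requests left out.

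**Our Results:** This raises two questions.

- Do the costs of polynomially many sets suffice for a logarithmic ratio?
- If they do not, how much is lost?

The answer to the first question is no. An offline randomized algorithm with ratio $O(\log N)$ needs $2^{\Omega(N/\log^4N)}$ queries, while $2^N$ queries reveal the cost of every set of requests. The table answers the second question. It bounds the best ratio achievable with polynomially many queries.

| | $N$ requests | $n$ types |
|---|---|---|
| General waiting costs, randomized | $\Omega((N/\log N)^{1/4})$, $O(N^{1/4}\log N)$ | $\Omega((n/\log n)^{1/3})$, $O(n^{1/3}\log n)$ |
| General waiting costs, deterministic | $\Omega((N/\log N)^{1/3})$, $O(N^{1/3}\log N)$ | $\Omega((n/\log n)^{1/2})$, $O(n^{1/2}\log n)$ |
| Deadlines, either kind | $\Theta(\log N)$ | $\Theta(\log n)$ |

The lower bounds, proved in Section 2, apply to offline algorithms with unlimited computation between queries. If every waiting cost is $t-r_\rho$, the square roots of the lower bounds in the first two rows still hold. The gap between the last row and the others shows that the prize-collecting subroutine of [2] cannot in general be replaced by value queries, even exact ones.

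The upper bounds, proved in Section 3, are attained by online algorithms. The upper bounds for deadlines are essentially due to [2]. To our knowledge the other bounds are new.

The polynomial lower bounds hide a small set $B$ of types that accounts for nearly all of the service cost. A good schedule services the other types often and services $B$ rarely. Subadditivity leaves an additive slack in the values of $C$, and this slack masks the fluctuations of $|S\cap B|$.

The randomized algorithm shows that there is no much better way to hide $B$. Once a set costs about $\sqrt{|B|}$ times as much as its part outside $B$, at least half of its total Shapley value lies on $B$. The algorithm can then sample members of $B$ and postpone them.

**Further Background:** Hiding a random set behind a function of cardinality is a standard way to prove value-query lower bounds; see Svitkina and Fleischer [4] and Mirrokni, Schapira and Vondrák [5]. Blumrosen and Nisan [6] showed that an exact demand query can require exponentially many value queries. Badanidiyuru et al. [7] gave deterministic value-query lower bounds for sketching subadditive functions.

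Our algorithm takes its levels, and its treatment of very cheap requests, from [2]. The Shapley estimate combines Owen's integral formula [8] with a correlation argument like the one behind Tardos's fingerprinting codes [9]. Removing players according to their Shapley shares goes back to cost-sharing mechanisms [10].

Touitou [11] proved nearly logarithmic online lower bounds for set cover with deadlines. For submodular costs, Bosman and Olver [12] gave a doubly logarithmic offline approximation for joint replenishment. If each service pays only for its longest wait, Lu, Ren and Liu [13] obtain constant ratios from value queries for all monotone subadditive costs.

## 2 The Lower Bounds

We use the following consequence of Bernstein's inequality. Let $X$ be a sum of independent $0/1$ variables with $\mathbb E X\le\mu$, and let $0<s\le\mu$. Then

$$\Pr[X>\mathbb EX+s]\le e^{-s^2/(3\mu)}\quad\text{and}\quad \Pr[X<\mathbb EX-s]\le e^{-s^2/(3\mu)}.\tag{1}$$

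Fix the random choices of an algorithm and run it with some reference cost function. The *transcript* of the run is the family consisting of the queried sets and the type sets of the serviced sets. With $q$ queries it has at most $q+N$ members. If another cost function agrees with the reference on the transcript, then under that function the algorithm outputs the same schedule at the same cost.

### 2.1 General Waiting Costs

**Instance Construction** Fix positive integers $a$ and $n$, and let $\beta=a/n$. At each of the times $1,\dots,a$, one request of every type is released, so $N=an$. We consider two choices of waiting costs:

$$\text{plateau: } w_\rho(t)=\beta\min\{t-r_\rho,1\}+\max\{t-a,0\},\qquad \text{linear: } w_\rho(t)=\frac{t-r_\rho}{n}.$$

Rescaling time turns the second choice into $t-r_\rho$. The reference cost function is

$$C_0(S)=3+\beta|S|\qquad(\emptyset\ne S\subseteq U).$$

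We call a cost function $C$ *planted* if $C(U)\le a+3$ and there is a set $B\subseteq U$ with $|B|\le 2n/a$ and $C(U\setminus B)\le4$.

**Lemma 1.** *Under a planted cost function, both instances have $\mathrm{OPT}\le10a$. Under $C_0$, every schedule costs at least $a^2$ on the plateau instance and at least $a^{3/2}$ on the linear instance.*

*Proof.* For a planted function, service the types outside $B$ together at each release time, and service all remaining requests together at time $a$. The service cost is at most $4a+(a+3)$. The waiting cost is at most $\beta a|B|\le2a$ on the plateau instance, and at most $|B|a^2/(2n)\le a$ on the linear one.

Under $C_0$, each service pays $\beta$ for every type it contains. On the plateau instance, a request that waits at least one time unit pays at least $\beta$ for waiting. The requests of one service that waited less than a time unit have the same release time, and hence distinct types. So every request accounts for a cost of $\beta$, and $\beta N=a^2$.

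On the linear instance, suppose a service contains $s\ge1$ requests of one type. Their release times are distinct integers, so they account for a cost of at least $(a+s(s-1)/2)/n$. This is at least $s\sqrt a/n$: the case $s=1$ is clear, and for $s\ge2$ we have $a+s(s-1)/2\ge a+s^2/4\ge s\sqrt a$. Summing over all $an$ requests gives $a^{3/2}$. ∎

**Adversarial Strategy** We need planted functions that look like $C_0$. Against a randomized algorithm, we choose the function without knowing the transcript.

**Lemma 2.** *There is a random cost function $C$ such that $\Pr[C(S)\ne C_0(S)]\le2e^{-n/(3a^3)}$ for every fixed $S$, and $C$ is planted whenever $C(U)=C_0(U)$.*

*Proof.* Put each type into $B$ independently with probability $1/a$, and let $g(S)=(a^2/n)|S\cap B|$. Then $\mathbb E\,g(S)=\beta|S|$. Set $C(\emptyset)=0$, and for $S\neq\emptyset$ set

$$C(S)=3+\operatorname{median}\{g(S)-1,\ \beta|S|,\ g(S)+1\}.$$

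On nonempty sets we have $g+2\le C\le g+4$. A median of monotone functions is monotone, so $C$ is monotone. It is subadditive because, for nonempty $S$ and $S'$,

$$C(S\cup S')\le g(S)+g(S')+4\le C(S)+C(S').$$

For nonempty $S$, we have $C(S)=C_0(S)$ exactly when $|g(S)-\beta|S||\le1$. Equivalently, $|S\cap B|$ is within $n/a^2$ of its mean. Inequality (1) with $\mu=n/a$ and $s=n/a^2$ gives the probability bound.

We always have $C(U\setminus B)\le4$. If $C(U)=C_0(U)=a+3$, then $g(U)\le a+1\le2a$, so $|B|\le2n/a$. ∎

Against a deterministic algorithm we can fit the function to the transcript, which saves a factor of $a$.

**Lemma 3.** *Let $\mathcal F$ be a family of at most $p$ subsets of $U$, with $U\in\mathcal F$. If $n\ge a^2\ln(4p)$, then some planted cost function agrees with $C_0$ on $\mathcal F$.*

*Proof.* We may assume $\emptyset\notin\mathcal F$. We first find a set $B$ with $|B|\le2n/a$ and the following property:

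> $(*)$ For all $k\ge0$ and $S,S_1,\dots,S_k\in\mathcal F$, if $S\setminus\bigcup_iS_i$ is disjoint from $B$, then it has at most $(k+1)/\beta$ elements.

Put each type into $B$ independently with probability $1/a$. A set with more than $(k+1)/\beta$ elements misses $B$ with probability at most $e^{-(k+1)n/a^2}$. So $(*)$ fails with probability at most

$$\sum_{k\ge0}\big(pe^{-n/a^2}\big)^{k+1}\le\frac13.$$

By Markov's inequality, $|B|>2n/a$ has probability at most $1/2$. Hence a suitable $B$ exists.

Give each $S\in\mathcal F$ the price $C_0(S)$, and also offer $U\setminus B$ at price $4$. Let $C(S)$ be the least total price of a cover of $S$ by these sets. This is a planted cost function, and $C\le C_0$ on $\mathcal F$.

For the reverse inequality, take a cover of some $S\in\mathcal F$. If it uses only members of $\mathcal F$, its price is at least $C_0(S)$, because $C_0$ is monotone and subadditive. Otherwise it consists of $U\setminus B$ and sets $S_1,\dots,S_k\in\mathcal F$. By $(*)$ its price is

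$$4+3k+\beta\sum_i|S_i|\ \ge\ 4+3k+\beta|S|-(k+1)\ \ge\ C_0(S).\qquad∎$$

**Approximation Analysis** Suppose the algorithm makes at most $q$ queries, where $q\ge N$. Run it with $C_0$ on either instance, and add $U$ to the transcript. The resulting family $\mathcal F$ has at most $3q$ members.

If the algorithm is deterministic and $n\ge a^2\ln(12q)$, Lemma 3 gives a planted function that agrees with $C_0$ on $\mathcal F$.

If the algorithm is randomized and $n\ge3a^3\ln(12q)$, draw $C$ from Lemma 2 independently of its random choices. By a union bound, $C$ agrees with $C_0$ on $\mathcal F$ with probability at least $1-6qe^{-n/(3a^3)}\ge1/2$. So for some fixed $C$, agreement has probability at least $1/2$ over the algorithm's choices. This $C$ is planted, since $U\in\mathcal F$.

In both cases Lemma 1 gives $\mathrm{OPT}\le10a$. It also shows that the expected cost of the algorithm is at least $a^2/2$ on the plateau instance and $a^{3/2}/2$ on the linear one. This proves the following theorem.

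**Theorem 1.** *Let $a,n,q$ be positive integers with $q\ge an$. Consider an offline algorithm that makes at most $q$ value queries on instances with $n$ types and $an$ requests. Suppose that $n\ge3a^3\ln(12q)$, or that the algorithm is deterministic and $n\ge a^2\ln(12q)$. Then its ratio on these instances is at least $a/20$. On those with waiting costs $t-r_\rho$, its ratio is at least $\sqrt a/20$.*

**Corollary 1.** *The lower bounds in the first two rows of the table hold, and their square roots hold for waiting costs $t-r_\rho$. A randomized offline algorithm with ratio $O(\log N)$ on instances with at most $N$ requests needs $2^{\Omega(N/\log^4N)}$ value queries.*

*Proof.* If $q$ is polynomial and $a\le n$, then $\ln(12q)=O(\log n)$. For a given $n$, we may therefore take $a=\Theta((n/\log n)^{1/3})$, or $a=\Theta((n/\log n)^{1/2})$ in the deterministic case. For a given $N$, take $n=\lfloor N/a\rfloor$ and let $a$ be a sufficiently small constant times $(N/\log N)^{1/4}$, respectively $(N/\log N)^{1/3}$, rounded down.

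To rule out ratio $c\log N$, take $a=\lfloor20c\log N\rfloor+1$, $n=\lfloor N/a\rfloor$ and $q=\lfloor e^{n/(3a^3)}/12\rfloor$. For large $N$ we have $q\ge an$, so Theorem 1 applies. ∎

### 2.2 Deadlines

**Instance Construction** We use the dyadic windows of the online lower bound in [1]. Here the requests are known in advance, and it is the oracle that conceals which of them belong together.

Fix positive integers $D$ and $m$, and let $T=2^D$. The types form disjoint groups $U_0,\dots,U_{D-1}$ with $|U_h|=Dm2^h$. The *windows of height $h$* are the intervals $[k2^h,(k+1)2^h-\frac12]$ for integers $0\le k<T/2^h$. For each such window and each type in $U_h$, there is a request whose release time and deadline are the ends of the window. Thus $n\le N=D^2m2^D$. The reference cost function is

$$C_1(S)=\max_h\,\min\{2^h,\ |S\cap U_h|/m\}.$$

**Adversarial Strategy** Give each type in $U_h$ an independent uniform residue modulo $2^h$. For $t\in\{0,\dots,T-1\}$, let $A_t$ contain, for every $h$, the types of $U_h$ whose residue is $t\bmod 2^h$. Define

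$$C(S)=\min_{J\subseteq\{0,\dots,T-1\}}\Big(2|J|+C_1\big(S\setminus\textstyle\bigcup_{t\in J}A_t\big)\Big).$$

This function is monotone, and taking the union of two minimizers shows that it is subadditive. Each window of height $h$ contains an integer of every residue modulo $2^h$. So we meet all deadlines by servicing, at each integer time $t$, the pending requests with types in $A_t$. Since $C(A_t)\le2$, we get $\mathrm{OPT}\le2T$.

**Lemma 4.** *For every fixed $S$, we have $\Pr[C(S)\ne C_1(S)]\le2^De^{-m/3}$.*

*Proof.* Let $h$ attain the maximum in $C_1(S)$. Fix $S'\subseteq S\cap U_h$ with $|S'|=mC_1(S)\le m2^h$. Each residue is given to at most $m$ members of $S'$ in expectation. By (1), except with probability $2^De^{-m/3}$, no residue is given to more than $2m$ of them.

In that case the sets $A_t$ with $t\in J$ cover at most $2m|J|$ members of $S'$. So the $C_1$ term in the definition of $C(S)$ is at least $C_1(S)-2|J|$, which gives $C(S)\ge C_1(S)$. The choice $J=\emptyset$ gives equality. ∎

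**Approximation Analysis** We claim that every feasible schedule costs at least $DT/3$ under $C_1$. Give a service of cost $x$ a *credit at height $h$* of $x/D$, plus $2^h$ if $x\ge2^h$. Its credits over all heights add up to at most $3x$.

The services in a window of height $h$ have total credit at least $2^h$ at that height. This is clear if one of them costs at least $2^h$. Otherwise a service of cost $x$ contains at most $mx$ types of $U_h$. All $Dm2^h$ of these types are serviced in the window, so the costs add up to at least $D2^h$. Summing over all windows and heights gives total credit at least $DT$, which proves the claim.

Suppose the algorithm makes at most $q\ge N$ queries, and $m\ge3\ln(2^{D+2}q)$. By Lemma 4, $C$ agrees with $C_1$ on the transcript with probability at least $1/2$. So for some fixed $C$ the expected cost is at least $DT/6$, and the ratio is at least $D/12$. If $q$ is polynomial in $N$, the choice $m=D^2$ works for large $D$, and then $n\le N=D^42^D$.

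**Theorem 2.** *Every randomized offline algorithm for the deadline version that makes polynomially many value queries has ratio $\Omega(\log N)$, and also $\Omega(\log n)$.*

## 3 The Upper Bounds

Subsection 3.1 gives a subroutine that decides which requests to postpone, and for how long. Subsection 3.2 builds the online algorithm around it, and Subsection 3.3 bounds the cost.

The number of queries is always polynomial. For running times, we count a query, an arithmetic operation or a uniform random draw as one step. We also assume that a sum of waiting functions can be evaluated, and the last time at which it is at most a given value can be found, in polynomial time. This holds for explicitly given piecewise linear functions and for deadlines.

### 3.1 Certifying a Lower Bound on the Optimum

**Definition 1.** *A set $Q$ of requests released by time $\tau$ is* $L$-heavy at $\tau$ *if, for every $Q'\subseteq Q$ and every $\tau'>\tau$,*

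$$C(Q')+\sum_{\rho\in Q\setminus Q'}w_\rho(\tau')\ge L.$$

A set that is heavy at some time is also heavy at all later times.

**Definition 2.** *Let $Y$ be a set of types with $C(Y)>0$. To draw a* pivot *of $Y$, order $Y$ uniformly at random. Then pick $u$ with probability $(C(P_u\cup\{u\})-C(P_u))/C(Y)$, where $P_u$ is the set of types preceding $u$.*

Drawing a pivot takes $|Y|$ queries. Each type is drawn with probability proportional to its Shapley value.

**Lemma 5.** *If $Y$ is the disjoint union of $A$ and $B$, then a pivot of $Y$ lies in $A$ with probability at most $\big(1+\frac\pi2\sqrt{|B|}\big)\,C(A)/C(Y)$.*

*Proof.* For $S\subseteq Y$ let $f(S)=C(S)-C(S\cap B)$. By monotonicity and subadditivity, $0\le f\le C(A)$. Let $\varphi_u=\mathbb E[f(P_u\cup\{u\})-f(P_u)]$. Adding a type of $A$ changes $f$ and $C$ by the same amount. So the probability in question, multiplied by $C(Y)$, equals

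$$\sum_{u\in A}\varphi_u=f(Y)-\sum_{u\in B}\varphi_u\le C(A)+\Big|\sum_{u\in B}\varphi_u\Big|.$$

Let $Z_p$ contain each type of $Y$ independently with probability $p$, and let

$$\Delta_u(p)=\mathbb E[f(Z_p\cup\{u\})-f(Z_p\setminus\{u\})].$$

Generate the random order from independent uniform labels in $[0,1]$. Conditioning on the label of $u$ gives $\varphi_u=\int_0^1\Delta_u(p)\,dp$. Moreover, the covariance of $f(Z_p)$ with the indicator of $u\in Z_p$ is $p(1-p)\Delta_u(p)$.

The standard deviation of $f(Z_p)$ is at most $C(A)/2$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_{u\in B}\Delta_u(p)\Big|=\frac{\big|\operatorname{Cov}\big(f(Z_p),|Z_p\cap B|\big)\big|}{p(1-p)}\le\frac{C(A)\sqrt{|B|}}{2\sqrt{p(1-p)}}.$$

The lemma follows from $\int_0^1 dp/\sqrt{p(1-p)}=\pi$. ∎

The subroutine Plan is called at a time $t$. It receives a budget $L>0$ and a set $Q$ of pending requests, each with $C(\{\rho\})\le L$ and $w_\rho(t)<\infty$. It returns a set $Y$ of types to service now, and a time $\tau$ until which the other requests may wait.

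Plan has parameters $b,\gamma,M$, and $\Gamma$ will be its cost guarantee.

| Variant | $b$ | $\gamma$ | $M$ | $\Gamma$ |
|---|---|---|---|---|
| randomized | $\lceil n^{2/3}\rceil$ | $2+\pi\sqrt b$ | $8b$ | $\gamma+9+n/b=O(n^{1/3})$ |
| deterministic | $\lceil n^{1/2}\rceil$ | $b$ | $0$ | $\gamma+1+n/b=O(n^{1/2})$ |
| deadlines | $1$ | $1$ | $0$ | $2$ |

Let $X$ be the set of types in $Q$. For $u\in X$ and $\tau\ge t$, let $W_u(\tau)$ be the sum of $w_\rho(\tau)-w_\rho(t)$ over the requests of type $u$ in $Q$. Type $u$ owns *tokens* $(u,k)$ for $k=1,\dots,M+1$. The *date* of a token is

$$\theta(u,k)=\max\{\tau\ge t:\ W_u(\tau)\le kL/b\}.$$

The maximum exists because $W_u$ is left continuous and tends to infinity. Every type has a pile of tokens, initially empty. In the pseudocode, $Y$ always denotes the current set of types with nonempty piles.

```
Plan(Q, L)
1  if C(X) ≤ γL then return (X, ∞)
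2  for each token (u,k), by increasing date, ties by increasing k
3      put the token on the pile of u
4      while C(Y) > γL
5          if M tokens have been discarded then return (Y, θ(u,k))
6          draw a pivot of Y and discard one token from its pile
```

**Lemma 6.** *Plan returns in polynomial time, and its output satisfies $C(Y)+\sum_{v\in X\setminus Y}W_v(\tau)\le\Gamma L$.*

The proof is in Section A. We say that a call *fails* if it returns a finite time $\tau$ at which $Q$ is not $L$-heavy.

**Lemma 7.** *The randomized variant fails with probability at most $1/4$. The other variants never fail.*

*Proof.* Call a token *early* if $Q$ is not $L$-heavy at its date. The early tokens form a prefix of the order in line 2, and this prefix does not depend on the random choices. A call can fail only by returning while it processes an early token. So assume that early tokens exist.

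Apply Definition 1 at the date of the last early token. We obtain a time $\tau'$ later than all early dates, and a set $Q'$ that violates the inequality. Let $A$ be the set of types of $Q'$. Then

$$C(A)<L\quad\text{and}\quad\sum_{u\in X\setminus A}W_u(\tau')<L.$$

A type $u$ with $k\ge1$ early tokens has $W_u(\tau')>kL/b$. So the types outside $A$ own at most $b-1$ early tokens in total. In particular, $|Y\setminus A|\le b-1$ while early tokens are processed.

During this period $C(Y)\le C(A)+(b-1)L<bL$. The two variants with $\gamma=b$ therefore do not enter the while loop during this period, and cannot fail.

In the randomized variant, let $K$ be the number of discards in this period. Each discard occurs when $C(Y)>(2+\pi\sqrt b)L$. Apply Lemma 5 to the parts $Y\cap A$ and $Y\setminus A$. Given the past, the discarded token belongs to a type outside $A$ with probability at least $1/2$. There are fewer than $b$ such tokens, so $\mathbb E K\le2b$. Failure requires $K=8b$, which has probability at most $1/4$ by Markov's inequality. ∎

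### 3.2 Algorithm Design

Our algorithm PivotCover is given an upper bound $n$ on the number of types that will appear. It services every request with $C(\{\rho\})=0$ on release, at no cost, and we ignore these requests from now on. The *class* of any other request is $\ell(\rho)=\lceil\lg C(\{\rho\})\rceil$.

A request is *fresh* when it is released. It may later be placed in a *batch*, which has an integer level and an expiry time. All work is done in *rounds*, which also have integer levels.

```
Round(j)
1  P = the fresh requests of class at most j,
       together with all requests in batches of level less than j
2  dissolve these batches; the requests of P are no longer fresh
3  service, as one set, the requests ρ of P with C({ρ}) ≤ 2^j / n
4  Q = the other requests of P; if Q is empty then return
5  (Y, τ) = Plan(Q, 2^j)
6  service, as one set, the requests of Q with types in Y
7  the rest of Q, if nonempty, becomes a batch of level j and expiry τ
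```

At time $t$, after seeing the requests released at $t$, the algorithm applies the following rules in any order until neither applies.

- **(F)** If the total waiting cost of the currently fresh requests of class $j$ would exceed $2^j$ at every time after $t$, execute Round($j$).
- **(E)** If a batch of level $j-1$ has expiry $t$, execute Round($j$).

### 3.3 Algorithm Analysis

We will need to stop and restart the algorithm. We therefore analyze a run during a fixed time interval $I$, on the requests released in $I$. Let $\lambda=\lceil\lg n\rceil$. The *weight* of a round of level $j$ is $2^j$, and $\Phi$ is the total weight of the rounds of the run. Lemmas 8 and 9 are proved in Section A.

**Lemma 8.** *There are at most $(\lambda+1)N$ rounds, each of level at most $\lambda+\max_\rho\ell(\rho)$. A run that is never stopped services every request. The cost accrued by the end of $I$ is at most $(\Gamma+3)\Phi$ plus the waiting cost of the requests that are still fresh. The latter is at most $4\max_\rho C(\{\rho\})$.*

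**The Key Charging Argument** Each round of level $j$ has a *witness*. Under rule (F), the witness is the set of fresh requests of class $j$. Under rule (E), it is the whole set $Q$ passed to Plan when the expiring batch was created. The *span* of a round is the closed interval from the earliest release in its witness to the time of the round.

**Lemma 9.** *Rounds of the same level have disjoint spans and disjoint witnesses. If $\rho$ is in the witness of a round of level $j$, then $C(\{\rho\})>2^{j-1}/n$ and $\ell(\rho)\le j\le\ell(\rho)+\lambda$.*

Fix any feasible schedule $\mathcal Z$ for $R$. Let $\mathrm{cost}_I(\mathcal Z)$ be its service cost at times in $I$, plus its full waiting cost for the requests released in $I$.

**Lemma 10.** $\mathbb E\,\Phi\le4(\lambda+2)\,\mathrm{cost}_I(\mathcal Z)$.

*Proof.* Call a round of level $j$ at time $t$ *justified* if its witness is $2^{j-1}$-heavy at $t$. A round under rule (F) is justified, since servicing any member of its witness costs more than $2^{j-1}$, and leaving all of them past $t$ costs more than $2^j$. A round under rule (E) is justified unless the call to Plan that created the batch failed.

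Consider a justified round with witness $Q$. Let $\mathcal S$ be the family of services of $\mathcal Z$ that occur by time $t$ and meet $Q$. These services all lie in the span of the round. Apply Definition 1, taking $Q'$ to be the part of $Q$ that they cover. Take $\tau'$ to be the first time at which $\mathcal Z$ services another member of $Q$, or any time after $t$ if there is none. By subadditivity,

$$\sum_{S\in\mathcal S}\min\{C(S),2^{j-1}\}+(\text{waiting cost of }Q\text{ in }\mathcal Z)\ \ge\ 2^{j-1}.$$

Truncating at $2^{j-1}$ is harmless, because one truncated term already gives the bound.

Now sum over the justified rounds. By Lemma 9, the waiting cost of each request is counted at most $\lambda+1$ times. A service of cost $c$ is counted at most once per level, and only at levels with $2^{j-1}<nc$. The levels with $2^{j-1}\le c$ contribute at most $2c$ in total. There are at most $\lambda$ other levels, and each contributes at most $c$. So the justified rounds have total weight at most $2(\lambda+2)\,\mathrm{cost}_I(\mathcal Z)$.

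A failed call causes at most one unjustified round, whose weight is twice that of the round making the call. Given the history up to a call, it fails with probability at most $1/4$ by Lemma 7. So the unjustified rounds have expected total weight at most $\frac12\mathbb E\,\Phi$. Since $\Phi$ is bounded by Lemma 8, rearranging gives the claim. ∎

**The Rest of the Analysis** Taking $I$ to be the whole time line in Lemmas 8 and 10 gives ratio $4(\Gamma+3)(\lambda+2)$.

**Theorem 3.** *For a monotone subadditive cost on $n\ge2$ types given by a value oracle, PivotCover runs in polynomial time. Its randomized variant is $O(n^{1/3}\log n)$-competitive, and its deterministic variant is $O(n^{1/2}\log n)$-competitive. Its deadline variant is $O(\log n)$-competitive for the deadline version.*

Substituting $N$ for $n$ does not give the right exponents. We improve them by occasionally servicing all pending requests, which costs at most $C(R)\le\mathrm{OPT}$ each time.

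**Theorem 4.** *In the same model there are polynomial-time online algorithms, knowing neither $N$ nor $n$, with ratio $O(N^{1/4}\log N)$ (randomized), $O(N^{1/3}\log N)$ (deterministic), and $O(\log N)$ (deterministic, deadline version).*

*Proof.* Regard every request as a type of its own; the cost remains monotone and subadditive. In the three cases let $n_k=k^3$, $n_k=k^2$ and $n_k=2^k$, respectively.

Divide time into epochs, with $t_0=-\infty$. Epoch $k$ starts just after $t_{k-1}$, and ends at the first time $t_k$ by which more than $n_k$ requests have been released in it. During $I_k=(t_{k-1},t_k)$, run a new copy of PivotCover with parameter $n_k$. At time $t_k$, service all pending requests as one set. The last epoch never ends.

If there are $K$ epochs, then $\sum_{k<K}n_k\le N$. So in the three cases $K$ is $O(N^{1/4})$, $O(N^{1/3})$ and $O(\log N)$. Every copy has $\lambda=O(\log N)$. It has $\Gamma=O(K)$ in the first two cases, and $\Gamma=2$ in the third.

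By Lemma 8, the closing service of an epoch and the waiting cost of its remaining fresh requests total at most $5C(R)\le5\,\mathrm{OPT}$. The intervals $I_k$ are disjoint and do not depend on the random choices. In particular, $\sum_k\mathrm{cost}_{I_k}(\mathcal Z)$ is at most the cost of $\mathcal Z$. By Lemmas 8 and 10, the expected total cost is $O(K+\Gamma_{\max}\log N)\cdot\mathrm{OPT}$, where $\Gamma_{\max}$ is the largest $\Gamma$ used. This gives all three bounds. ∎

## 4 Conclusion

With unlimited computation, deadlines and general waiting costs have the same competitive ratio up to a constant factor [1]. With polynomially many value queries to a subadditive cost, the ratio stays logarithmic for deadlines and becomes polynomial for general waiting costs. The exponent depends on whether the algorithm may randomize, but not on whether it knows the future.

Logarithmic gaps remain in the first two rows of the table. For waiting costs $t-r_\rho$, we have shown that the ratio is polynomial but have not determined its exponent. Finally, our lower bounds concern oracle access. It would be interesting to prove computational hardness with the same exponents when a subadditive cost is given by a circuit.

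## A Detailed Proofs

**Proof of Lemma 6.** The claim is clear if Plan returns in line 1, so assume $C(X)>\gamma L$. There are at most $n(M+1)$ tokens and at most $M$ discards. If the last token is reached, every type has received $M+1$ tokens, so $Y=X$ from then on. The while loop can then end only by returning. Hence Plan returns in polynomial time.

Consider the moment of return. Just before the current token was placed we had $C(Y)\le\gamma L$. Since then $Y$ has gained at most one type, so $C(Y)\le(\gamma+1)L$.

Let $v\in X\setminus Y$, and suppose $v$ has received $d_v$ tokens. All of them were discarded, so $\sum_{v\notin Y}d_v\le M$. In particular, the token $(v,d_v+1)$ exists. It has not been processed, so its date is at least $\tau$, and $W_v(\tau)\le(d_v+1)L/b$. Therefore

$$\sum_{v\in X\setminus Y}W_v(\tau)\le(M+n)L/b.$$

In the deadline version each of these terms is finite, and hence zero. The stated values of $\Gamma$ follow. ∎

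**Proof of Lemma 8.** Consider the rounds in which a request $\rho$ belongs to $P$. Their levels strictly increase and are at least $\ell(\rho)$. In particular, $C(\{\rho\})\le2^j$ in every such round, as Plan requires.

The request survives line 3 only if $2^j<nC(\{\rho\})\le n2^{\ell(\rho)}$, which implies $j\le\ell(\rho)+\lambda-1$. So it belongs to $P$ in at most $\lambda+1$ rounds. Every round has $P\ne\emptyset$, which bounds the number of rounds. The level of a round is either the class of a request or one more than the level of a batch, which bounds the levels.

Every batch has a finite expiry, and waiting costs tend to infinity. So as long as a request is pending, another round eventually occurs. A run that is never stopped therefore services every request.

Waiting costs start at zero and are left continuous. So rule (F) keeps the total accrued waiting cost of the fresh requests of class $i$ at most $2^i$, including at the end of $I$. We assign the following costs to a round of level $j$:

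- The waiting cost accrued by the fresh requests in $P$. This is at most $\sum_{i\le j}2^i=2\cdot2^j$.
- The service in line 3. It involves at most $n$ types, so it costs at most $2^j$.
- The service in line 6, and the waiting cost accrued by the new batch while it exists. The batch does not outlive its expiry, so by Lemma 6 these total at most $\Gamma2^j$.

These bounds also show, by induction over the rounds, that accrued waiting costs are finite whenever Plan is called. The only unassigned cost is the waiting cost of the requests that are still fresh. If $\ell$ is the largest class, this cost is at most $2^{\ell+1}\le4\max_\rho C(\{\rho\})$. ∎

**Proof of Lemma 9.** Under rule (F) we have $\ell(\rho)=j$, and both inequalities are immediate. Under rule (E), the request survived line 3 in a round of level $j-1$. So $C(\{\rho\})>2^{j-1}/n$, and $\ell(\rho)\le j-1\le\ell(\rho)+\lambda-1$ by the previous proof.

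Now take two rounds of level $j$, and let $t'$ be the time of the earlier one. Just after that round, every request of class at most $j$ released by $t'$ is either serviced or in a batch of level at least $j$. Such a request is never fresh again, and never again belongs to $P$ in a round of level $j-1$.

If the later round is triggered by (F), its witness consists of fresh requests. If it is triggered by (E), the expiring batch was created after the earlier round, which would otherwise have dissolved it. Its witness then belonged to $P$ in a round of level $j-1$ that followed the earlier round. In both cases every request of the later witness was released strictly after $t'$. Hence the two spans are disjoint, and so are the two witnesses. ∎
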